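# Quasi-linear Extremal Point Selections for Metric Projections in Uniform and Zonotopal Norms

Claude

*Autonomous unpublished manuscript*

Let $G$ be a $k$-dimensional subspace of $\mathbb R^n$, $0<k<n$. We prove that the metric projection onto $G$ in the $\ell_\infty$-norm has a continuous quasi-linear extremal point selection if and only if every nonzero vector of $G$ has at most $k$ zero components. This allows one zero more than the Haar condition.

More generally, we determine all continuous odd extremal point selections for a proper $k$-dimensional subspace $G$ of the real space $C(T)$, where $T$ is compact Hausdorff. The bound of $k$ zeros is always necessary. If it holds, the selections correspond bijectively to the continuous uniform oriented matroids of rank $k$ on $T$ that are compatible with $G$. Each of them is quasi-linear and is described by an alternation theorem. We also settle the existence question for every norm on $\mathbb R^n$ whose unit ball is a zonotope.

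## 1. Introduction

Let $G$ be a finite-dimensional subspace of a real normed space $X$. The *metric projection* onto $G$ is the multifunction
$$\Pi_G(f)=\{g\in G:\|f-g\|=\operatorname{dist}(f,G)\},\qquad f\in X.$$
An *extremal point selection* of $\Pi_G$ is a mapping $s:X\to G$ such that $s(f)$ belongs to $\operatorname{ext}\Pi_G(f)$, the set of extremal points of $\Pi_G(f)$, for all $f$. It is *odd* if $s(-f)=-s(f)$, and *quasi-linear* if
$$s(af+g)=a\,s(f)+g\qquad\text{for } f\in X,\ g\in G,\ a\in\mathbb R.$$
For brevity, a continuous odd extremal point selection will be called *admissible*.

Finzel and Li [5] proved that continuous extremal point selections exist for every polyhedral norm on $\mathbb R^n$, and that they are piecewise affine. For the $\ell_1$-norm one of them is quasi-linear, whatever the subspace [4]. For a coordinate axis in $(\mathbb R^3,\|\cdot\|_\infty)$ none is [5, Example 6.6]. This contrast raises a question for which we know no earlier treatment: *which subspaces have such a selection in the uniform norm, and what are these selections?*

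We answer it in the space $C(T)$ of real continuous functions on a compact Hausdorff space $T$. The $\ell_\infty$-norm is the case $T=\{1,\dots,n\}$. Let $G$ be a proper subspace of dimension $k\ge1$. By Haar's theorem, $\Pi_G$ is single-valued exactly when $G$ is a *Haar space*, that is, when its nonzero elements have at most $k-1$ zeros. The condition that governs our problem is
$$\text{every } g\in G\setminus\{0\}\text{ has at most } k \text{ zeros in } T. \tag{1.1}$$
We show that (1.1) is necessary for the existence of an admissible selection, and that it is sufficient when $T$ is finite. For general $T$ one also needs an *alternation rule* compatible with $G$. Such a rule specifies which sign patterns on $k+1$ points count as alternating. Every admissible selection picks the unique element of $G$ whose error alternates according to a fixed rule.

The closest earlier result is due to Nürnberger and Sommer [10]. Recall that $G\subset C[a,b]$ is *weak Chebyshev* if none of its elements has $k$ sign changes. They proved that every $f\in C[a,b]$ has exactly one best approximation whose error alternates at $k+1$ points if and only if $G$ is weak Chebyshev and satisfies (1.1), and that this approximation is then continuous in $f$. Our passage from rules to selections follows their idea.

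On an interval, the weak Chebyshev property is necessary for any continuous selection [9]. So is (1.1), provided that no nonzero element of $G$ vanishes on a subinterval [14]. Without this proviso it is not necessary, as spline spaces show [11]. For continuous selections over general compact spaces, see Brown [2] and the characterization by Li [8]. These existence theorems do not require the selected point to be extremal, and Example 4.4 shows that the requirement changes the answer even under (1.1).

For finite $T$ our classification is related to the Bohne–Dress theorem on zonotopal tilings [12]. If the elements of $G$ have a common zero, it amounts to a dual form of that theorem for fine tilings and generators in general position. Our proof does not use it.

Section 2 develops the properties of alternation rules. In Section 3 we state and prove the classification, Theorem 3.1. Section 4 applies it to finite sets and intervals. In Section 5 we consider norms on $\mathbb R^n$ whose unit ball is a zonotope. For these, a continuous quasi-linear extremal point selection exists if and only if $\operatorname{dist}(\cdot,G)$ is differentiable at every point with more than one best approximation.

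We close with some notation. In Sections 2–4, $k\ge1$, the space $T$ has at least $k+1$ points, and $\|\cdot\|$ is the maximum norm. A *signature* is a function $\sigma$ from a finite set $\operatorname{supp}\sigma\subset T$ to $\{-1,1\}$. We identify it with its graph, so that unions and inclusions of signatures make sense. Inequalities such as $\sigma g\ge0$ or $\sigma g>0$ are meant at every point of $\operatorname{supp}\sigma$. A function $r$ *peaks on* $\sigma$ if
$$r(t)=\sigma(t)\|r\|\qquad\text{for } t\in\operatorname{supp}\sigma.$$
An *annihilator* of $G$ is a finitely supported function $\mu:T\to\mathbb R$ with $\sum_t\mu(t)g(t)=0$ for all $g\in G$.

## 2. Alternation Rules

In this section we define alternation rules and derive an elimination property and a closedness property.

**Definition 2.1.** An *alternation rule* of order $k$ on $T$ is a family $\mathcal A$ of signatures, each supported on $k+1$ points, with the following properties.

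(A1) Every set of $k+1$ points supports exactly two members of $\mathcal A$, and they are negatives of each other.

(A2) If $\sigma\in\mathcal A$, $t\notin\operatorname{supp}\sigma$ and $\varepsilon=\pm1$, then $\sigma\cup\{(t,\varepsilon)\}$ contains a member of $\mathcal A$ other than $\sigma$.

(A3) If $\{(t_i,\varepsilon_i)\}_{i=0}^k\in\mathcal A$, then the points $t_i$ have disjoint neighborhoods $U_i$ such that $\{(u_i,\varepsilon_i)\}_{i=0}^k\in\mathcal A$ for all $u_i\in U_i$.

The rule is *compatible* with a $k$-dimensional subspace $G$ if there are no $g\in G$ and $\sigma\in\mathcal A$ with $\sigma g>0$.

**Example 2.2.** Let $H$ be a $k$-dimensional Haar space. Every set of $k+1$ points carries a nonzero annihilator of $H$, unique up to a factor. Its values are proportional to signed $k\times k$ determinants, which do not vanish. The signs of these annihilators form a family $\mathcal A_H$ which satisfies (A1) and (A3) and is compatible with $H$.

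Property (A2) is the classical exchange theorem (cf. [3]). Indeed, let $\mu$ be an annihilator with sign $\sigma$, and let $\nu$ be an annihilator supported in $\operatorname{supp}\sigma\cup\{t\}$ with $\nu(t)=\varepsilon$. If $\lambda$ is the least real number with $\sigma(\nu+\lambda\mu)\ge0$, then the sign of $\nu+\lambda\mu$ is the required member.

For the polynomials of degree less than $k$ on $[a,b]$ we obtain the *classical rule*, in which consecutive points have opposite signs.

We say that *elimination holds* for $\sigma,\tau\in\mathcal A$ if, for every point $p$ with $\sigma(p)=-\tau(p)$, there is $\rho\in\mathcal A$ with
$$\rho\subset\sigma\cup\tau,\qquad p\notin\operatorname{supp}\rho.$$
The following is the modular elimination theorem of Las Vergnas, specialized to uniform matroids.

**Lemma 2.3 ([1, Theorem 3.6.1]).** *Let $\mathcal A$ be a family of $(k+1)$-point signatures on a finite set which satisfies (A1). If elimination holds for all pairs whose supports together contain exactly $k+2$ points, then it holds for all pairs with $\sigma\ne-\tau$.*

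**Lemma 2.4.** *Let $\mathcal A$ be an alternation rule of order $k$.*

(i) *Let $\sigma\in\mathcal A$, $t\notin\operatorname{supp}\sigma$ and $\emptyset\ne J\subset\operatorname{supp}\sigma$. Then there are $u\in J$ and $\tau\in\mathcal A$ such that $\operatorname{supp}\tau=(\operatorname{supp}\sigma\cup\{t\})\setminus\{u\}$ and $\tau=\sigma$ on $J\setminus\{u\}$.*

(ii) *Elimination holds for all $\sigma,\tau\in\mathcal A$ with $\sigma\ne-\tau$.*

**Proof.** Let $S$ be a set of $k+2$ points. A signature with support $S\setminus\{u\}$ describes an edge of the cube $[-1,1]^S$ with direction $u$. Let $\Gamma$ be the graph formed by the edges that come from $\mathcal A$. By (A1) it has exactly two edges of each direction, and they are antipodal. By (A2) each of its vertices has degree at least two, so $\Gamma$ contains a cycle.

A cycle uses each direction an even number of times. Hence our cycle contains two antipodal edges, and thus two antipodal vertices. It therefore uses every direction, and so it is all of $\Gamma$. The involution $x\mapsto-x$ fixes no vertex and no edge of this cycle, so it acts as the half-turn. Consequently, any $k+2$ consecutive edges have distinct directions.

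For (i), take $S=\operatorname{supp}\sigma\cup\{t\}$. Follow $\Gamma$ from the edge $\sigma$ to the first edge $\tau$ whose direction lies in $J$. The coordinates in $J$ do not change before $\tau$ is reached.

For (ii), Lemma 2.3 allows us to assume that $S=\operatorname{supp}\sigma\cup\operatorname{supp}\tau$ has $k+2$ points. The shorter arc of $\Gamma$ beginning with $\sigma$ and ending with $\tau$ has at most $k+2$ edges, so each coordinate changes at most once along it. If $\sigma(p)=-\tau(p)$, the arc has an intermediate edge $\rho$ of direction $p$, and $\rho\subset\sigma\cup\tau$. □

**Remark 2.5.** By (ii), an alternation rule on a finite set is the family of signed circuits of a uniform oriented matroid of rank $k$. Conversely, every such family is an alternation rule, because its restriction to any $k+2$ points is realizable [1, Section 3.6] and hence of the form $\mathcal A_H$. Thus an alternation rule is a uniform oriented matroid on $T$ which is continuous in the sense of (A3).

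The next lemma shows that points of a member can merge only if points of opposite sign do.

**Lemma 2.6.** *Let $\mathcal A$ be an alternation rule, and let $\sigma_\alpha=\{(t_i^\alpha,\varepsilon_i)\}_{i=0}^k$ be a net in $\mathcal A$ with $t_i^\alpha\to t_i$. Suppose that $t_i=t_j$ implies $\varepsilon_i=\varepsilon_j$. Then $t_0,\dots,t_k$ are distinct and $\{(t_i,\varepsilon_i)\}_{i=0}^k\in\mathcal A$.*

**Proof.** If the limits are distinct, the last assertion follows from (A1) and (A3). Assume that some net satisfies the hypotheses but has only $m\le k$ distinct limits, and choose it with $m$ maximal. Fix a point $t$ different from all $t_i$. We may assume $t\notin\operatorname{supp}\sigma_\alpha$ for all $\alpha$.

Apply Lemma 2.4(i) to $\sigma_\alpha$ and $t$, with $J$ consisting of those $t_i^\alpha$ whose limit occurs more than once. Along a subnet, the index of the removed point and the new signs are constant. The new net again satisfies the hypotheses, since the signs at the remaining points of $J$ are unchanged. It has $m+1$ distinct limits. By maximality, $m=k$.

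So, after renumbering, $t_0=t_1$ and $\varepsilon_0=\varepsilon_1$, while $t_1,\dots,t_k$ are distinct. Take $\tau\in\mathcal A$ with support $\{t_1,\dots,t_k,t\}$ and $\tau(t_1)=1$. For large $\alpha$, (A3) yields members $\tau_0,\tau_1$ with the signs of $\tau$ and with the supports
$$\{t_0^\alpha,t_2^\alpha,\dots,t_k^\alpha,t\}\quad\text{and}\quad\{t_1^\alpha,t_2^\alpha,\dots,t_k^\alpha,t\}.$$
Eliminating $t$ from $\tau_0$ and $-\tau_1$, we obtain $\rho\in\mathcal A$ with $\operatorname{supp}\rho=\operatorname{supp}\sigma_\alpha$, $\rho(t_0^\alpha)=1$ and $\rho(t_1^\alpha)=-1$. Then $\rho\ne\pm\sigma_\alpha$, contrary to (A1). □

## 3. Extremal Point Selections in the Uniform Norm

This section contains the main result.

**Theorem 3.1.** *Let $T$ be a compact Hausdorff space and let $G$ be a proper subspace of $C(T)$ of finite dimension $k\ge1$.*

(i) *$\Pi_G$ has a continuous odd extremal point selection if and only if (1.1) holds and some alternation rule of order $k$ is compatible with $G$.*

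(ii) *Let (1.1) hold and let $\mathcal A$ be a compatible rule. Then for every $f\in C(T)$ there is exactly one $s_{\mathcal A}(f)\in G$ such that $f-s_{\mathcal A}(f)$ peaks on a member of $\mathcal A$.*

(iii) *If (1.1) holds, then $\mathcal A\mapsto s_{\mathcal A}$ is a bijection from the compatible rules onto the continuous odd extremal point selections of $\Pi_G$. All these selections are quasi-linear.*

We first construct $s_{\mathcal A}$, then prove the necessity of (1.1), and finally recover the rule from a given selection.

### 3.1. Selections Defined by Alternation

In this subsection we assume (1.1) and fix a compatible rule $\mathcal A$.

**Lemma 3.2.** *Let $Z$ be the zero set of a nonzero element of $G$. The annihilators of $G$ supported in $Z$ form a space of dimension at most one.*

**Proof.** This space has dimension $|Z|-m$, where $m=\dim G|_Z\le k-1$. The elements of $G$ vanishing on $Z$ form a space of dimension $k-m$. Hence $T\setminus Z$ has at least $k-m$ points, and some nonzero element of $G$ vanishes on $Z$ and at $k-m-1$ further points. By (1.1), $|Z|+k-m-1\le k$. □

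**Lemma 3.3.** *For each $f\in C(T)$ there is at most one $g\in G$ such that $f-g$ peaks on a member of $\mathcal A$. Such a $g$ belongs to $\operatorname{ext}\Pi_G(f)$.*

**Proof.** Let $f-g_1$ peak on $\sigma\in\mathcal A$. If $g\in G$ and $\|f-g_1-g\|<\|f-g_1\|$, then $\sigma g>0$, which is excluded. Thus $g_1\in\Pi_G(f)$.

Suppose that $f-g_2$ peaks on $\tau\in\mathcal A$ and that $g:=g_2-g_1\ne0$. Both errors have the same norm, which is positive. Therefore
$$\sigma g\ge0,\qquad(-\tau)g\ge0.$$
In particular $\sigma\ne\tau$, since otherwise $g$ would have $k+1$ zeros.

Consider any $\rho\in\mathcal A$ with $\rho g\ge0$. By compatibility and Gordan's theorem of the alternative, there is a nonzero annihilator $\mu$ supported in $\operatorname{supp}\rho$ with $\rho\mu\ge0$. All terms of $\sum_t\mu(t)g(t)=0$ are nonnegative, so $g$ vanishes on the support of $\mu$. By Lemma 3.2 this support does not depend on $\rho$. Hence $g$ has a zero $p$ that lies in the support of *every* $\rho\in\mathcal A$ with $\rho g\ge0$.

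The two errors agree at $p$, so $\sigma(p)=\tau(p)$. By Lemma 2.4(ii) there is a member $\rho\subset\sigma\cup(-\tau)$ with $p\notin\operatorname{supp}\rho$. Since $\rho g\ge0$, this is a contradiction.

Finally, if $g_1$ is the midpoint of two elements of $\Pi_G(f)$, then both of their errors peak on $\sigma$. By uniqueness, both elements equal $g_1$. □

**Proposition 3.4.** *The element $s_{\mathcal A}(f)$ exists for every $f\in C(T)$. The mapping $s_{\mathcal A}$ is a quasi-linear admissible selection.*

**Proof.** First let $T$ have $n<\infty$ points. If $n=k+1$ and $\sigma\in\mathcal A$, then $\sigma\notin G$ by compatibility. So $\mathbb R^T=G\oplus\mathbb R\sigma$, which gives existence.

Let $n\ge k+2$, and let $\pi:\mathbb R^T\to\mathbb R^T/G$ be the quotient map. For a signature $\sigma$, let $K_\sigma$ be the set of vectors that peak on $\sigma$. For $\sigma\in\mathcal A$ this is a polyhedral cone of dimension $n-k$, with facets $K_{\sigma\cup\{(t,\varepsilon)\}}$. By Lemma 3.3, $\pi$ is injective on $\bigcup_{\sigma\in\mathcal A}K_\sigma$. Hence the cones $\pi(K_\sigma)$, $\sigma\in\mathcal A$, have full dimension and disjoint interiors.

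By (A2), each facet of one of these cones is a facet of a second one, which must lie on the other side. So the boundary of the closed set $\Omega=\bigcup_{\sigma\in\mathcal A}\pi(K_\sigma)$ is contained in finitely many subspaces of codimension at least two. The complement of these subspaces is connected and dense, and it meets $\Omega$. Therefore $\Omega=\mathbb R^T/G$, which is the existence statement.

Now let $T$ be arbitrary. We may assume $d:=\operatorname{dist}(f,G)>0$. Fix a set $S_0$ of $k+1$ points, and direct the finite sets $S\supset S_0$ by inclusion. By (1.1), $G|_S$ has dimension $k$, and the finite case applies to it and to the members of $\mathcal A$ supported in $S$. We obtain $g_S\in G$ and $\sigma_S\in\mathcal A$ such that $(f-g_S)|_S$ peaks on $\sigma_S$ and has norm $d_S\le d$.

The $g_S$ are bounded on $S_0$, and hence bounded in $G$. Pass to a subnet along which $g_S\to g$, $d_S\to d'$, and the points of $\sigma_S$ converge to $t_0,\dots,t_k$ with constant signs $\varepsilon_0,\dots,\varepsilon_k$. Each point of $T$ eventually belongs to $S$, so $\|f-g\|\le d'\le d$. Consequently,
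$$\|f-g\|=d'=d,\qquad(f-g)(t_i)=\varepsilon_id\quad(0\le i\le k).$$
Since $d>0$, Lemma 2.6 applies, and $f-g$ peaks on a member of $\mathcal A$.

To prove continuity, let $f_j\to f$. The sequence $s_{\mathcal A}(f_j)$ is bounded. Let $g$ be a cluster point, so that $g\in\Pi_G(f)$. If $f\in G$, then $g=f$. Otherwise, passing to a subnet of the corresponding signatures and using Lemma 2.6 as above, we see that $f-g$ peaks on a member of $\mathcal A$. In both cases $g=s_{\mathcal A}(f)$.

Extremality was shown in Lemma 3.3. Quasi-linearity follows from uniqueness and $\mathcal A=-\mathcal A$. □

### 3.2. The Number of Zeros

We shall test selections on functions with sharp peaks. Put
$$\delta(t,u)=\max\{|g(t)-g(u)|:g\in G,\ \|g\|\le1\}.$$
This function is continuous because $G$ is finite-dimensional. Let $S\subset T$ be finite and let $0<\eta\le1$. By Urysohn's lemma there are functions $\varphi_u\in C(T)$, $u\in S$, with disjoint supports, such that
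$$\varphi_u(u)=1,\qquad0\le\varphi_u\le\max\{0,\,1-\delta(\cdot,u)/\eta\}. \tag{3.1}$$
We call $Ex=\sum_{u\in S}x(u)\varphi_u$, $x\in\mathbb R^S$, an *extension operator* for $S$ with parameter $\eta$. Clearly $(Ex)|_S=x$ and $\|Ex\|=\|x\|$.

**Lemma 3.5.** *For $x\in\mathbb R^S$ and $g\in G$,*
$$\|Ex-g\|\le\max\{\|x-g|_S\|,\ 2\|g\|\}. \tag{3.2}$$

**Proof.** The estimate is clear at points where all $\varphi_u$ vanish. If $\theta:=\varphi_u(t)>0$, then
$$Ex(t)-g(t)=\theta\,(x(u)-g(u))-(1-\theta)g(u)+(g(u)-g(t)).$$
By (3.1), the last term has modulus at most $(1-\theta)\|g\|$. □

The next argument adapts the use of the Borsuk–Ulam theorem by Krein, Krasnosel'skii and Milman [7].

**Proposition 3.6.** *If $\Pi_G$ has an admissible selection $s$, then (1.1) holds.*

**Proof.** Suppose that $g\in G$ has norm $1/2$ and vanishes on a set $S$ of $k+1$ points. Let $E$ be an extension operator for $S$. The continuous odd mapping $x\mapsto s(Ex)$ takes the unit sphere of $\mathbb R^S$ into the $k$-dimensional space $G$. By the Borsuk–Ulam theorem it has a zero $x$. Then $\operatorname{dist}(Ex,G)=1$, and (3.2) gives $\pm g\in\Pi_G(Ex)$. Thus $s(Ex)=0$ is not an extremal point, a contradiction. □

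### 3.3. The Rule of a Selection

In Lemmas 3.7 and 3.8 and in Proposition 3.9, $s$ is a *quasi-linear* admissible selection. In particular, (1.1) holds.

**Lemma 3.7.** *Let $E$ be an extension operator for $S$, and let $x\in\mathbb R^S$ satisfy $\|x\|=1$ and $s(Ex)=0$. Put $\sigma=\{(u,x(u)):|x(u)|=1\}$.*

(i) *No $g\in G$ satisfies $\sigma g>0$, and $\operatorname{supp}\sigma$ has at least $k+1$ points.*

(ii) *There is $c>0$ with the following property. If $\|r\|=1$, $r$ peaks on $\sigma$, and $r_\lambda=(1-\lambda)r+\lambda Ex$ with $0<\lambda\le1$, then every nonzero extremal point of $\Pi_G(r_\lambda)$ has norm at least $\lambda c$.*

(iii) *$s(r)=0$ for every $r\in C(T)$ that peaks on $\sigma$.*

**Proof.** If $\sigma g>0$, then (3.2) gives $\|Ex-ag\|<1$ for small $a>0$, contrary to $0\in\Pi_G(Ex)$. Hence the restriction map $G\to\mathbb R^{\operatorname{supp}\sigma}$ is not surjective. It is injective: if $g$ vanishes on $\operatorname{supp}\sigma$, then $\pm ag\in\Pi_G(Ex)$ for small $a$ by (3.2), so $g=0$ by extremality. This proves (i).

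Choose $0<c\le1/2$ with $c\le1-|x(u)|$ for all $u\in S\setminus\operatorname{supp}\sigma$. The function $r_\lambda$ has norm one and peaks on $\sigma$. By (i), its distance from $G$ is one, and every $g\in\Pi_G(r_\lambda)$ satisfies $\sigma g\ge0$. Conversely, if $\sigma g\ge0$ and $\|g\|\le\lambda c$, then (3.2) yields
$$\|r_\lambda-g\|\le(1-\lambda)+\lambda\|Ex-g/\lambda\|\le1.$$
So $\Pi_G(r_\lambda)$ coincides with the cone $\{g\in G:\sigma g\ge0\}$ inside the ball of radius $\lambda c$. This proves (ii).

For (iii) we may assume $\|r\|=1$. The continuous function $\lambda\mapsto\|s(r_\lambda)\|/\lambda$ on $(0,1]$ vanishes at $1$ and, by (ii), has no value in $(0,c)$. Hence it vanishes identically. Let $\lambda\to0$. □

We now show that $s$ induces a selection on every sufficiently large finite subset of $T$. Let $S$ be finite with $|S|\ge k+1$. By (1.1) we can choose $\eta\in(0,1]$ such that
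$$\|g|_S\|>\eta\|g\|\qquad\text{for } g\in G\setminus\{0\}. \tag{3.3}$$
Take an extension operator $E$ with this parameter, and put
$$R_S=\{x\in\mathbb R^S:s(Ex)=0\}.$$
This set is closed and invariant under multiplication by real numbers.

**Lemma 3.8.** *The set $R_S$ meets every coset of $G|_S$ in exactly one point.*

**Proof.** For $x\in\mathbb R^S$ define $F_x:G\to G$ by $F_x(g)=s(E(x+g|_S))$. We must show that $F_x$ has exactly one zero. We do so by computing its Brouwer degree.

Let $\|g\|=1$, $0\le\lambda\le1$, and $r=(1-\lambda)E(g|_S)+\lambda g$. Since $r=g$ on $S$, (3.3) gives $\|r\|>\eta$. By (3.1),
$$|r-\theta g|\le\eta,\qquad\text{where }\theta=(1-\lambda)\sum_{u\in S}\varphi_u+\lambda\ge0.$$
Thus $rg>0$ at all points where $|r|=\|r\|$. By Kolmogorov's criterion, $0\notin\Pi_G(r)$, and so $s(r)\ne0$. Consequently, $F_0$ vanishes only at $0$, and on the unit sphere it is homotopic to the identity through mappings without zeros. In particular, the lemma holds for the coset $G|_S$ itself.

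Let $x\notin G|_S$. As $a\to\infty$,
$$a^{-1}F_x(ag)=s(E(x/a+g|_S))\longrightarrow F_0(g)$$
uniformly for $\|g\|=1$. Hence the zeros of $F_x$ form a compact set, and $F_x$ has degree one on every large ball.

Let $g_0$ be a zero and put $y=x+g_0|_S\ne0$. For $h\in G$ with $\|h\|\le\|y\|/2$, the function
$$r=E(y+h|_S)-h$$
equals $y$ on $S$ and, by (3.2), has norm $\|y\|$. Lemma 3.7(iii), applied to $y/\|y\|$, gives $s(r)=0$. Therefore
$$F_x(g_0+h)=s(r+h)=h.$$
Every zero of $F_x$ is thus isolated and has local degree one. So there is exactly one. □

**Proposition 3.9.** *Let $\mathcal A_s$ consist of the $(k+1)$-point signatures $\sigma$ such that $s(r)=0$ for every $r$ that peaks on $\sigma$. Then $\mathcal A_s$ is a compatible alternation rule, and $s=s_{\mathcal A_s}$.*

**Proof.** If $\sigma\in\mathcal A_s$, then $s(E\sigma)=0$ for an extension operator on its support. So compatibility follows from Lemma 3.7(i).

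*Property (A1).* Let $|S|=k+1$. Then $G|_S$ is a hyperplane, and by Lemma 3.8 the set $R_S$ is a line. By Lemma 3.7, its two unit vectors are signatures with support $S$ and belong to $\mathcal A_s$. Every member with support $S$ lies in $R_S$, so there are no others.

*Property (A2).* Let $\sigma\in\mathcal A_s$ and $S=\operatorname{supp}\sigma\cup\{t\}$. Regard $v=\sigma\cup\{(t,\varepsilon)\}$ as a vector in $\mathbb R^S$. The vectors of $\mathbb R^S$ that peak on $\sigma$ form a two-dimensional cone $K\subset R_S$, and $v$ spans one of its boundary rays. By Lemma 3.8, the quotient map $\pi$ takes $R_S$ bijectively onto the plane $\mathbb R^S/G|_S$. So we can choose $x_j\in R_S\setminus K$ with $\pi(x_j)\to\pi(v)$.

Since the closed cone $R_S$ meets $\ker\pi$ only in $0$, the sequence $x_j$ is bounded. By injectivity it converges to $v$. For large $j$, the signature
$$\tau=\{(u,\operatorname{sgn}x_j(u)):|x_j(u)|=\|x_j\|\}$$
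is therefore contained in $v$. It does not contain $\sigma$, because $x_j\notin K$. By Lemma 3.7, it has exactly $k+1$ points and belongs to $\mathcal A_s$.

*Property (A3).* Suppose that (A3) fails at $\sigma$. By (A1), there are a signature $\tau=\{(t_i,\varepsilon_i)\}\ne\pm\sigma$ with the support of $\sigma$ and a net of members $\{(t_i^\alpha,\varepsilon_i)\}$ with $t_i^\alpha\to t_i$. Let $E$ be an extension operator for $\operatorname{supp}\sigma$. For $a>1$ the function
$$\max\{-1,\min\{1,aE\tau\}\}$$
equals $\varepsilon_i$ near $t_i$. It thus peaks on a member of $\mathcal A_s$, and $s$ vanishes at it. Letting $a\to1$ gives $s(E\tau)=0$. By Lemma 3.7(iii), $\tau\in\mathcal A_s$, contrary to (A1).

Finally, let $f\in C(T)$ and $g=s_{\mathcal A_s}(f)$, which exists by Proposition 3.4. Then $s(f-g)=0$, so $s(f)=g$. □

**Proof of Theorem 3.1.** Statement (ii) follows from Lemma 3.3 and Proposition 3.4. The necessity of (1.1) is Proposition 3.6. If $s=s_{\mathcal A}$, then $\mathcal A\subset\mathcal A_s$, and equality holds by (A1). Hence $\mathcal A\mapsto s_{\mathcal A}$ is injective. By Propositions 3.4 and 3.9, its range consists of the quasi-linear admissible selections. It remains to show that every admissible selection $s$ is quasi-linear.

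Choose a closed complement $Y$ of $G$ and define
$$s'(g)=g,\qquad s'(y+g)=\|y\|\,s(y/\|y\|)+g\qquad(g\in G,\ y\in Y\setminus\{0\}).$$
Since $\|s(f)\|\le2\|f\|$, this mapping is continuous. It is a quasi-linear admissible selection, so $s'=s_{\mathcal A}$ for a compatible rule $\mathcal A$.

Let $r$ have norm one and peak on $\sigma\in\mathcal A$. Put $r_\lambda=(1-\lambda)r+\lambda E\sigma$ for $0<\lambda\le1$. The mapping
$$(a,g)\longmapsto a^{-1}\bigl(s(ar_\lambda+g)-g\bigr)$$
is continuous on the connected set $(0,\infty)\times G$ and has values in $\operatorname{ext}\Pi_G(r_\lambda)$. Since $r_\lambda\notin G$, we can choose $(a,g)$ so that $ar_\lambda+g$ is a unit vector of $Y$. There the value is $s'(r_\lambda)=0$. By Lemma 3.7(ii), applied to $s'$, the point $0$ is isolated in $\operatorname{ext}\Pi_G(r_\lambda)$. So the mapping vanishes identically.

Letting $\lambda\to0$, we obtain $s(ar+g)=g$ for all $a>0$ and $g\in G$. Every $f\notin G$ has the form $ar+s_{\mathcal A}(f)$ with such $a$ and $r$. Hence $s=s_{\mathcal A}$. □

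## 4. Finite Sets and Intervals

In this section we apply Theorem 3.1 to two kinds of spaces on which the existence of a compatible rule is easy to decide.

### 4.1. The $\ell_\infty$-Norm

**Theorem 4.1.** *Let $G$ be a $k$-dimensional subspace of $(\mathbb R^n,\|\cdot\|_\infty)$, $0<k<n$. Then $\Pi_G$ has a continuous, piecewise affine and quasi-linear extremal point selection if and only if every nonzero vector of $G$ has at most $k$ zero components.*

**Proof.** Necessity is Proposition 3.6. For the converse, perturb a basis of $G$ to obtain $k$-dimensional Haar spaces $H_j\to G$. There are only finitely many rules on $n$ points, so we may assume that $\mathcal A_{H_j}=\mathcal A$ for all $j$. If $\sigma g>0$ for some $\sigma\in\mathcal A$ and $g\in G$, then the same inequality holds for an element of $H_j$ when $j$ is large, which is impossible. Thus $\mathcal A$ is compatible with $G$, and Theorem 3.1 applies. The selection $s_{\mathcal A}$ is linear on each of the polyhedral cones $K_\sigma+G$, with $K_\sigma$ as in the proof of Proposition 3.4. □

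In [5, Example 6.6] the dimension is one and the spanning vector has two zeros, so (1.1) fails. Although a perturbation of $G$ supplies one selection, Haar spaces do not account for all of them.

**Example 4.2.** There is an admissible selection for a three-dimensional subspace of $(\mathbb R^9,\|\cdot\|_\infty)$ which is not a pointwise limit of metric projections onto three-dimensional Haar spaces.

**Proof.** There is a nonrealizable uniform oriented matroid of rank three on nine points [13], whereas all those on eight points are realizable [6]; see also [1, Chapter 8]. By Remark 2.5 we obtain a rule $\mathcal A$ on $\{1,\dots,9\}$ which belongs to no Haar space, but whose restriction to $\{1,\dots,8\}$ is $\mathcal A_H$ for a Haar space $H\subset\mathbb R^8$. The space $G=H\times\{0\}$ satisfies (1.1) and is compatible with $\mathcal A$.

Suppose that $\Pi_{H_j}\to s_{\mathcal A}$ pointwise for three-dimensional Haar spaces $H_j\subset\mathbb R^9$. We may assume that they have a common rule $\mathcal B$. Then $x-s_{\mathcal A}(x)$ peaks on a member of $\mathcal B$ for every $x$. Let $x$ be a member $\sigma$ of $\mathcal A$, extended by zeros. Then $s_{\mathcal A}(x)=0$, and hence $\sigma\in\mathcal B$. By (A1), $\mathcal A=\mathcal B$, a contradiction. □

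### 4.2. Intervals and a Counterexample

The sufficiency part of the next theorem is essentially due to Nürnberger and Sommer [10]. The theorem shows that oddness, continuity and extremality single out both their class of spaces and their selection.

**Theorem 4.3.** *Let $G$ be a $k$-dimensional subspace of $C[a,b]$. Then $\Pi_G$ has a continuous odd extremal point selection if and only if $G$ is weak Chebyshev and satisfies (1.1). In this case there is exactly one, and it is given by the classical rule.*

**Proof.** Compatibility with the classical rule is the weak Chebyshev property. By Theorem 3.1 it suffices to show that $[a,b]$ carries no other rule. For any rule, (A1) and (A3) show that the product of the signs at $t_i$ and $t_{i+1}$ is a locally constant function on the connected set $\{t_0<\dots<t_k\}$. If its value were $+1$, letting $t_i\to t_{i+1}$ would contradict Lemma 2.6. □

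On other compact spaces, (1.1) and the existence of a continuous selection together are not sufficient.

**Example 4.4.** Let $T$ consist of a circle and an isolated point $p$. Let $G$ be spanned by $1,\cos t,\sin t$ on the circle, all extended by $0$ at $p$. Then (1.1) holds with $k=3$, and best approximation on the circle alone is a continuous quasi-linear selection of $\Pi_G$. However, $\Pi_G$ has no admissible selection.

**Proof.** Suppose that $T$ carries a rule of order three. Consider its members supported on $p$ and three points of the circle. Any two of these three points can be moved together without meeting the third. As in the preceding proof, their signs must be opposite. But three signs cannot be pairwise opposite. □

## 5. Zonotopal Norms

A *zonotope* is a finite sum of segments. In this section we extend the existence criterion of Theorem 4.1 from the cube to all unit balls of this form. We use two results of Finzel and Li [5, Theorems 4.4 and 6.3]. A multifunction with convex polyhedral graph has a least Euclidean norm selection that is continuous on its domain. The metric projection onto a subspace in a polyhedral norm has a continuous extremal point selection.

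**Theorem 5.1.** *Let $\mathbb R^n$ carry a norm with unit ball $B=\sum_{i=1}^N[-z_i,z_i]$, and let $G$ be a subspace of dimension $k$, $0<k<n$. The following statements are equivalent.*

(i) *$\Pi_G$ has a continuous quasi-linear extremal point selection.*

(ii) *The function $\operatorname{dist}(\cdot,G)$ is differentiable at every $x$ for which $\Pi_G(x)$ contains more than one point.*

**Proof.** Let $\pi:\mathbb R^n\to\mathbb R^n/G$ be the quotient map and put $Q=\pi(B)$. For each facet of $Q$, consider the open cone of all $x\notin G$ such that $\pi(x)/\operatorname{dist}(x,G)$ lies in the relative interior of that facet. These cones are disjoint and occur in pairs $\pm W$. Their union is the set where $\operatorname{dist}(\cdot,G)$ is differentiable.

Assume (ii). Let $s_0$ be a continuous extremal point selection and put $s_1(x)=-s_0(-x)$. Outside the cones, $s_0=s_1$. Choose one cone from each pair, and set $s=s_1$ on the chosen cones and $s=s_0$ elsewhere. Then $s$ is admissible. For fixed $x$, the continuous mapping $(a,g)\mapsto a^{-1}(s(ax+g)-g)$ takes $(0,\infty)\times G$ into the finite set $\operatorname{ext}\Pi_G(x)$. It is therefore constant, and $s$ is quasi-linear.

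Now let (ii) fail at $x$, where we may assume $\operatorname{dist}(x,G)=1$. Then $\pi(x)$ lies in a face of $Q$ of dimension at most $n-k-2$. The preimage of this face in $B$ is a face of $B$ containing $x-\Pi_G(x)$. Its direction space $L_0$ is spanned by some of the $z_i$, and
$$L_0\cap G\ne\{0\},\qquad\dim\pi(L_0)\le n-k-2.$$
Among the subspaces of $L_0$ that are spanned by vectors $z_i$ and meet $G$ nontrivially, take a minimal one. It meets $G$ in a line, so its dimension is at most $n-k-1$. Adding further $z_i$ if necessary, we obtain a subspace $L$, spanned by vectors $z_i$, with
$$\dim L=n-k-1,\qquad L\cap G\ne\{0\}.$$

Write $B=B_1+B_2$, where $B_1$ is the sum of the segments contained in $L$ and $B_2$ is the sum of the others. Then $B_1$ is a symmetric neighborhood of $0$ in $L$. Let $\psi:\mathbb R^n\to\mathbb R^n/L$ be the quotient map, so that $\psi(B)=\psi(B_2)$ has dimension $k+1$. For $y$ in the boundary of $\psi(B)$, let $w(y)$ be the point of $B_2\cap\psi^{-1}(y)$ of least Euclidean norm. The mapping $w$ is continuous and odd, and
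$$\|w(y)\|=1,\qquad w(y)+B_1\subset B.$$

Let $s$ be any continuous odd selection of $\Pi_G$. By the Borsuk–Ulam theorem, $s(w(y))=0$ for some $y$. Then $\operatorname{dist}(w(y),G)=1$, and $\Pi_G(w(y))$ contains the symmetric set $B_1\cap G\ne\{0\}$. Hence $s(w(y))$ is not an extremal point, and (i) fails. □

**Remark 5.2.** The proof that (ii) implies (i) is valid for every polyhedral norm, but the converse can fail. For the $\ell_1$-norm on $\mathbb R^3$ and $G=\mathbb R(1,1,0)$, the mapping $x\mapsto x_1(1,1,0)$ is a linear extremal point selection. The point $(1,0,0)$ has a segment of best approximations, yet $\operatorname{dist}(x,G)=|x_1-x_2|+|x_3|$ is not differentiable there.
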